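# A Short Proof of the Runtime Bound for Adaptive Pareto Sampling with ε-SEMO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutjahr (2012, Theorem 1) bounded the expected optimization time of Adaptive Pareto Sampling (APS) with the subprocedure ε-SEMO in terms of the noise-free optimization time of SEMO. The bound concerns bi-objective problems on bit strings with independent Gaussian noise. It assumes linearly growing sample sizes, a tolerance ε equal to a quarter of the smallest gap between objective values, and calls of ε-SEMO lasting twice the noise-free time bound. We prove this theorem, with its stated constants, from a single lemma: a union bound over the comparisons made by a noise-free run. The argument also closes a gap in the last step of the original proof.

**Keywords:** multi-objective optimization, stochastic optimization, evolutionary algorithm, ε-dominance, runtime analysis.

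## 1 Introduction

In stochastic multi-objective combinatorial optimization, a discrete decision is judged by several objectives whose values often have to be estimated by simulation; see (Gutjahr and Pichler, 2016) for a survey. Adaptive Pareto Sampling (APS), developed in (Gutjahr, 2009; Gutjahr and Reiter, 2010), handles such a problem by solving a series of sampled deterministic problems. Gutjahr (2012) used for this task an ε-tolerant version of the Simple Evolutionary Multiobjective Optimizer (SEMO) of Laumanns et al. (2002). His main result, Theorem 1, converts a runtime bound for SEMO without noise into one for the combined algorithm under Gaussian noise.

Let us briefly review related work. For a single objective with a discrete range, Akimoto et al. (2015) showed that resampling removes Gaussian noise at the price of a logarithmic factor, by making all evaluations of a run correct with a fixed probability. Sudholt (2021) obtained general bounds by waiting for a phase in which noise does not interfere. Both ideas have counterparts below. The multi-objective analyses of Dinot et al. (2023) and Dang et al. (2023) concern other noise models and algorithms without resampling. We know of no proof of Gutjahr's theorem besides the original one.

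That proof uses three lemmas and four corollaries. It confines all estimation errors of an iteration to a small interval, shows by a case analysis that ε-dominance then reproduces dominance, and treats the two parts of an iteration separately. We keep its outer frame: coupling with a noise-free run, a Gaussian tail estimate, Markov's inequality, and waiting for a successful iteration.

The simplification comes from studying *comparisons* instead of estimates. Both parts of an iteration repeat the same archive update, and this update reads only the signs of differences. One lemma therefore covers both parts, and neither the geometry of ε-dominance nor a separate analysis of the trimming step is needed. The comparisons also reveal some slack: only ties are hard to decide, and a noise-free update meets at most two ties. We use this slack to reach the stated constants, which the original argument does not deliver (Remark 1).

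The paper is organized as follows. Sections 2 to 4 describe the algorithm and the problem class. Section 5 contains the proof and some consequences, and Section 6 concludes.

## 2 Adaptive Pareto Sampling

The task is to maximize $F(x)=(F_1(x),F_2(x))$ over a finite set $X$, where $F_i(x)=\mathbb{E}(f_i(x,\omega))$. A vector $z$ *dominates* $z'$ if $z\ge z'$ componentwise and $z\neq z'$. The *Pareto front* consists of the nondominated points of $F(X)$. The algorithm sees $F_i(x)$ only through an estimate $\bar f_i(x)$, the average of $s$ independent observations. We call $s$ the *sample size*.

APS is shown in Fig. 1, where $m\ge1$ is a fixed integer. We refer to (a) and (b) as the two *parts* of an iteration. Their details follow in Section 4.

> **Procedure APS**
>
> $L^{(0)}=\emptyset$; for $k=1,2,\dots$:
>
> (a) *solution proposal*: using sample size $k$, compute a set $S^{(k)}$ of candidates;
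>
> (b) *solution evaluation*: using sample size $mk$, trim $L^{(k-1)}\cup S^{(k)}$ to a set $L^{(k)}$.

Fig. 1. The APS framework.

## 3 Problem Class and Sampling

We work in the model of Gutjahr (2012). The search space is $X=\{0,1\}^n$ with $n\ge1$. The noise terms $f_i(x,\omega)-F_i(x)$ are independent and $\mathcal N(0,\sigma^2)$-distributed. Every part draws fresh samples. Within a part, a solution that is met again keeps its estimate, so we may imagine that all estimates of a part are drawn at its start.

The instances of size $n$ under consideration are described by three positive numbers:

- $\sigma_n$ is an upper bound for $\sigma$.
- $\epsilon_n^*$ is a lower bound for all nonzero differences $|F_i(x)-F_i(y)|$.
- $h_n$, with $2h_n$ an integer, is an upper bound for the expected number of evaluations that SEMO needs to find the Pareto front without noise.

## 4 SEMO with ε-Dominance as a Subprocedure

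The tolerant relations of Gutjahr (2012, Definition 1) can be restated in terms of signs.

**Definition 1.** For $\epsilon\ge0$, let $\operatorname{sgn}_\epsilon(d)$ be the sign of $d$ if $|d|>\epsilon$, and $0$ otherwise. For $z,z'\in\mathbb R^2$, consider the two numbers $\operatorname{sgn}_\epsilon(z_i-z_i')$. We write $z=_\epsilon z'$ if both are zero, and $z\succ_\epsilon z'$ if both are nonnegative and not both are zero.

For $\epsilon=0$, these relations are equality and dominance. Both parts of APS/ε-SEMO consist of calls of the update in Fig. 2.

> **Procedure INSERT**$(x,\mathcal P)$
>
> remove from the archive $\mathcal P$ every $y$ with $\bar f(x)\succ_\epsilon\bar f(y)$;
>
> add $x$ unless some $y\in\mathcal P$ has $\bar f(y)\succ_\epsilon\bar f(x)$ or $\bar f(y)=_\epsilon\bar f(x)$.

Fig. 2. The archive update.

Part (a), called ε-SEMO, starts with an archive containing one uniformly random solution. It then repeats the following step $2h_n$ times: choose a uniformly random archive member, flip a uniformly random bit in a copy of it, and insert the copy. The final archive is $S^{(k)}$.

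Part (b), called ε-TRIM, inserts the elements of $L^{(k-1)}\cup S^{(k)}$ into an empty archive, in any order chosen without looking at the new estimates. (Remark 2 removes even this convention.) The final archive is $L^{(k)}$.

**Definition 2.** The *exact version* of a part uses the same input, insertion order and random numbers, but replaces $\bar f$ by $F$ and $\epsilon$ by $0$. A part is *faithful* if it produces the same sequence of archives as its exact version.

The exact version of part (a) is SEMO. Exact archives have the following familiar property.

> **(A)** Among the images of the solutions offered so far, each nondominated one is represented by exactly one archive member, and there are no other members.

This follows by induction. If the new image equals or is dominated by an earlier one, then by transitivity it equals or is dominated by the image of a member, and the archive is unchanged. Otherwise the new solution enters and removes exactly the members it dominates.

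Two vectors that agree in one of their two coordinates are comparable. Hence, by (A), *no two members of an exact archive agree in an objective*.

## 5 Runtime Analysis

Evaluating a solution with sample size $s$ costs $s$ time units. The *optimization time* $T$ is the cost up to the end of the first iteration $k$ for which $F(L^{(k)})$ is the Pareto front. As in the original theorem, we set

$$\epsilon=\frac{\epsilon_n^*}{4},\qquad k_0=\left\lceil\frac{8\sigma_n^2}{\epsilon^2}\left((n+3)\ln2+\ln\frac{4\sigma_n}{\epsilon\sqrt{2\pi}}\right)\right\rceil. \tag{1}$$

The plan is to show that a part with a large sample is likely to be faithful. An iteration then finds the front with constant probability, and it remains to add up the costs.

**Lemma 1.** Fix everything that precedes a given part, together with the random numbers and the insertion order it uses, so that only its estimates are random. Let $s$ be its sample size. The part is faithful with probability at least $0.93$ if

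(i) $s>k_0$, or

(ii) $s>k_0/2$ and the part makes at most $2^n$ insertions.

*Proof.* Put $\lambda=\epsilon^2/(8\sigma_n^2)$, $t=\lambda(k_0+1)$ and $\psi(u)=e^{-u}/\sqrt{\pi u}$. By (1) and the inequality $e^{2\lambda}\ge 2e\lambda$,

$$e^t\ \ge\ \frac{2^{n+3}e^\lambda}{\sqrt{\pi\lambda}}\ \ge\ 2^{n+3}\sqrt{2e/\pi}\ >\ 10\cdot2^n .$$

In particular $t>\ln 20$, so $k_0\ge0$ and $\sqrt{\pi t}>3$. Therefore

$$\psi(t)\le 2^{-n}/30,\qquad \psi(2t)\le 4^{-n}/300. \tag{2}$$

A *comparison* consists of an unordered pair of distinct solutions $x,y$ and an objective $i$. There are fewer than $4^n$ comparisons. Call one a *tie* if $F_i(x)=F_i(y)$, and *wrong* if

$$\operatorname{sgn}_\epsilon\big(\bar f_i(x)-\bar f_i(y)\big)\neq\operatorname{sgn}_0\big(F_i(x)-F_i(y)\big).$$

INSERT depends only on these signs, and comparing a solution with itself always gives $0$. By induction over the insertions, the part is faithful unless its exact version makes a comparison that is wrong. The comparisons made by the exact version form a fixed set, since that version does not use the estimates.

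The error $D$ of the difference $\bar f_i(x)-\bar f_i(y)$ is centered normal with variance at most $2\sigma_n^2/s$. The standard tail bound $\Pr\{|Z|\ge z\}\le\psi(z^2/2)$ for $Z\sim\mathcal N(0,1)$ and $z>0$ gives

$$\Pr\{|D|\ge c\epsilon\}\le\psi(2c^2\lambda s)\qquad(c>0). \tag{3}$$

A tie can be wrong only if $|D|\ge\epsilon$. Any other comparison has a true difference of modulus at least $4\epsilon$, so it can be wrong only if $|D|\ge3\epsilon$.

In case (i), $2\lambda s\ge2t$. Thus the probability that any comparison at all is wrong is at most $4^n\psi(2t)\le1/300$.

In case (ii), $2\lambda s\ge t$. So a tie is wrong with probability at most $\psi(t)$, and any other comparison with probability at most $\psi(9t)\le\psi(2t)$. As no two members of an exact archive agree in an objective, an exact insertion meets at most two ties. By (2), the part is unfaithful with probability at most

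$$2\cdot2^n\,\psi(t)+4^n\,\psi(2t)\ \le\ \frac1{15}+\frac1{300}\ =\ 0.07. \qquad\square$$

**Theorem 1** (Gutjahr, 2012). Under the assumptions of Section 3, with $\epsilon$ and $k_0$ as in (1) and $2h_n$ steps in each call of ε-SEMO, the optimization time of APS/ε-SEMO satisfies

$$\mathbb E(T)\ \le\ (2h_n+1)(m+1)\left(\tfrac13k_0^3+k_0^2+6k_0+21\right). \tag{4}$$

*Proof.* Put $H=2h_n+1$ and $R=(m+1)H$. Each proposal part evaluates at most $H$ solutions, and $L^{(k-1)}\cup S^{(k)}$ is contained in $S^{(1)}\cup\dots\cup S^{(k)}$. So iteration $k$ costs at most

$$c_k=kH+mk\min(kH,2^n).$$

Let $b=\lfloor k_0/2\rfloor$ if $2h_n\le2^n$, and $b=k_0$ otherwise. An evaluation part never makes more than $2^n$ insertions. Hence Lemma 1 applies to both parts of every iteration $k>b$.

Consider such an iteration, given any history. By Markov's inequality and (A), the exact version of part (a) ends with the whole Pareto front with probability at least $1/2$. If this happens and both parts are faithful, then the front is offered in part (b), and $F(L^{(k)})$ equals the front by (A). Applying Lemma 1 to the two parts in turn, we see that the iteration succeeds with probability at least $\frac12\cdot0.93^2>\frac37$.

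Iteration $b+j$ is needed only if iterations $b+1,\dots,b+j-1$ all fail. With $q=4/7$, this gives

$$\mathbb E(T)\ \le\ \sum_{k=1}^{b}c_k+\sum_{j\ge1}q^{j-1}c_{b+j}. \tag{5}$$

The sums of $q^{j-1}$, $jq^{j-1}$ and $j^2q^{j-1}$ over $j\ge1$ are $\frac73$, $\frac{49}9$ and $\frac{539}{27}$, respectively.

If $2h_n\le2^n$, then $c_k\le Rk^2$ and $b\le k_0/2$, so

$$\mathbb E(T)/R\ \le\ b^3+\tfrac73b^2+\tfrac{98}9b+\tfrac{539}{27}\ \le\ \tfrac18k_0^3+k_0^2+6k_0+20.$$

If $2h_n>2^n$, then $c_k\le Rk$ and $b=k_0$, so

$$\mathbb E(T)/R\ \le\ k_0^2+\tfrac73k_0+\tfrac{49}9.$$

Both bounds imply (4) term by term. $\square$

This completes the proof. Nothing below is needed for it.

**Remark 1.** In the version of (Gutjahr, 2012) available to us, the final summation weights the cost of iteration $k_0+j$ by $\frac14(\frac34)^j$. This accounts for the successful iteration but omits the failed ones from $k_0$ on. With the correct weights $(\frac34)^j$, that argument gives $R(\frac13k_0^3+4k_0^2+24k_0+84)$ instead of (4). The order of growth is unaffected.

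Case (i) of Lemma 1 alone, used in (5) with $b=k_0$, already gives the smaller bound $R(\frac13k_0^3+3k_0^2+12k_0+20)$. The count of ties and the distinction of two cases serve only to reach the constants in (4).

**Remark 2.** Bound (4) holds even if the trimming order depends on the new estimates. The proof of case (i) covers all comparisons, so it applies to part (b) in any order once $mk>k_0$. For $m\ge2$, the proof of Theorem 1 is therefore unchanged. For $m=1$, use (5) with $b=k_0$ and $c_k\le R(k+k^2)/2$. The result is at most $R(\frac16k_0^3+\frac53k_0^2+7k_0+13)$. This lies below (4) by $\frac R6[(k_0+3)(k_0-3)(k_0-4)+3k_0+12]$, which is positive for integers $k_0\ge0$.

Counting only the comparisons that are actually made also yields an analogue of the logarithmic overhead of Akimoto et al. (2015).

**Corollary 1.** In the setting of Theorem 1, if $\sigma_n/\epsilon_n^*=O(1)$, then $\mathbb E(T)=O\big(m\,h_n\log^3(2h_n+1)\big)$.

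*Proof.* Here $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$. The exact version of a part of iteration $k$ involves at most $kH$ solutions, and hence at most $(kH)^2$ comparisons. By (3), the part is unfaithful with probability at most $(kH)^2\psi(2\lambda_0k)=O(H^2e^{-\lambda_0k})$. This is at most $0.07$ for all $k>b$, with a suitable $b=O(\log H)$. Now apply (5) with $c_k\le Rk^2$. $\square$

**Example 1.** For the problem Leading Ones, Trailing Zeros, we have $\epsilon_n^*=1$ and may take $h_n=O(n^3)$ (Laumanns et al., 2002). For fixed $\sigma$ and $m$, Corollary 1 gives $O(n^3\log^3n)$, whereas Theorem 1 gives $O(n^6)$.

## 6 Conclusions

The runtime bound for APS/ε-SEMO under independent Gaussian noise follows from one union bound over comparisons and a geometric waiting time. This route establishes the constants of the original statement. When the ratio $\sigma_n/\epsilon_n^*$ is bounded and $m$ is fixed, it also gives an overhead that is polylogarithmic in $h_n$.

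We have not treated the variants for non-Gaussian and bounded noise in (Gutjahr, 2012, Corollary 6 and Theorem 2). The proof of the latter uses the weights discussed in Remark 1, so its lower-order terms deserve a second look. It would also be interesting to know whether the exponent 3 in Corollary 1 is necessary for linearly growing sample sizes.
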